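# A Short Complexity Proof for Inexact Non-Convex Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Xu, Roosta-Khorasani and Mahoney showed that trust region and adaptive cubic regularization keep their worst-case iteration complexities when the gradient, the Hessian and the sub-problem solution are all approximated. We give a short, self-contained proof of their optimal $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ bound for cubic regularization, and obtain their two other complexity theorems from the same three lemmas. The proof compares the model's error and its decrease at a *freely chosen length*, so the Cauchy and Eigen points never have to be computed. It also needs *less accuracy*: gradient and Hessian errors of order $\epsilon_g^{4/3}$ and $\min\{\epsilon_g^{2/3},\epsilon_H\}$ suffice, in place of $\epsilon_g^{2}$ and $\min\{\epsilon_g,\epsilon_H\}$.

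## 1 Introduction

The problem studied here is

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x),\tag{1}$$

with $F$ smooth and bounded below, but not necessarily convex. Trust region (TR) and adaptive cubic regularization (ARC) approach (1) by minimizing a local model. They accept the resulting step if it achieves a fixed fraction of the predicted decrease, and so need no Lipschitz constant as input. Yao et al. [1] analyzed both methods for models built from derivative estimates of fixed accuracy.

The main difficulty is to show that this acceptance test, despite the errors, does not drive the regularization of ARC too high. In [1] this is done through closed formulas for the Cauchy point, comparisons between its length and that of the actual step, and the monotonicity of auxiliary functions. We replace these by the inequality

$$b^2r+br^2-3r^3\le 2b^3\qquad(b,r\ge0),$$

in which $r$ is the step length and $b$ is a length that we are free to choose.

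**Table 1.** Proofs of the $\epsilon_g^{-3/2}$ rate for variants of ARC whose sub-problem residual is measured relative to the gradient. Errors are orders of magnitude, with the dependence on $\epsilon_H$ omitted. For [2, 3], the Hessian entry applies to steps shorter than 1.

| Proof | Gradient error | Hessian error | Uses a formula for the Cauchy point | Splits on $\lVert\mathbf s_t\rVert\gtrless1$ | Bounds a gradient by the next one |
|---|---|---|---|---|---|
| [1] | $\epsilon_g^2$ | $\epsilon_g$ | yes | yes | yes |
| [2] | $0$ | $\lVert\mathbf g_t\rVert$ | no | yes | yes |
| [3] | $\lVert\mathbf g_t\rVert^2/\sigma_t^2$ | $\lVert\mathbf g_t\rVert$ | no | yes | yes |
| **This paper** | $\epsilon_g^{4/3}$ | $\epsilon_g^{2/3}$ | no | no | no |

### 1.1 Contributions

- We prove the optimal ARC bound of [1] (Theorem 5) with explicit constants and weaker accuracy requirements.
- We derive the TR bound and the sub-optimal ARC bound (Theorems 2 and 3) in the same way. Three short lemmas replace the twenty-three in the appendix of [1], and nothing beyond calculus is quoted.

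The proofs in [1] use two conventions that its theorem statements omit: a choice of sign for negative curvature steps and, for Theorem 5, a lower bound $\sigma_{\min}$ on the regularization. We state both. Appendix B, which the proofs do not need, shows that neither can be dropped. It also shows that the accuracy requirement cannot be relaxed as far as conjectured in [1].

### 1.2 Related work

The overall plan is classical: bound the regularization, charge failures to successes, and show that a short cubic step ends at a small gradient. It comes from trust-region theory [4], Nesterov and Polyak [5], and Cartis, Gould and Toint [6, 7]. Birgin et al. [8] give a compact form for exact derivatives. Royer and Wright [9] likewise charge a short step to the following iteration. Our TR proof is the classical argument, condensed.

For inexact ARC, the shortest analyses we know are those of Bellavia, Gurioli and Morini [2] and Bellavia and Gurioli [3]. They treat different algorithms, whose accuracy varies from one iteration to the next. They first bound the step from below, in order to express the errors as $\mathcal O(\|\mathbf s_t\|^2)$ and $\mathcal O(\|\mathbf s_t\|)$. Our proof has no such stage, which is also why it tolerates larger errors.

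Absorbing derivative errors into the cubic term is a familiar device; see, e.g., [10, Section 2]. Our Lemma 9 is closest to the comparisons with the Cauchy and Eigen points in Xu et al. [11] and [1, Lemmas 19 and 23]. What we add is to leave the reference length free and to select it from the size of the errors.

Tripuraneni et al. [12] allow errors $\mathcal O(\epsilon_g)$ and $\mathcal O(\sqrt{\epsilon_g})$, but fix the regularization using known Lipschitz constants. Liu et al. [13] allow gradient error $\mathcal O(\epsilon_g)$ in an adaptive method, with a bound on the regularization that grows like $1/\epsilon_g$.

## 2 Notation and Assumptions

Norms are Euclidean or spectral. We fix $\epsilon_g,\epsilon_H\in(0,1)$ and put $D=F(\mathbf x_0)-\inf F<\infty$.

**Definition 1 ($(\epsilon_g,\epsilon_H)$-Optimality).** A point $\mathbf x$ is $(\epsilon_g,\epsilon_H)$-optimal when $\|\nabla F(\mathbf x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(\mathbf x))\ge-\epsilon_H$.

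The two assumptions are those of [1], where our $L$ and $K$ are called $L_F$ and $K_H$.

**Assumption 1 (Hessian Regularity).** The function $F$ is twice differentiable, and there are $L,K_F>0$ such that each iterate $\mathbf x_t$ and trial step $\mathbf s_t$ satisfy

$$\|\nabla^2F(\mathbf x_t+\tau\mathbf s_t)-\nabla^2F(\mathbf x_t)\|\le L\tau\|\mathbf s_t\|\quad(0\le\tau\le1),\qquad\|\nabla^2F(\mathbf x_t)\|\le K_F.$$

**Assumption 2 (Approximation Error).** There are $\delta_g,\delta_H\in(0,1)$ such that the estimates $\mathbf g_t$ and $\mathbf H_t=\mathbf H_t^\top$ satisfy

$$\|\mathbf g_t-\nabla F(\mathbf x_t)\|\le\delta_g,\qquad\|\mathbf H_t-\nabla^2F(\mathbf x_t)\|\le\delta_H.$$

We write $K\le K_F+\delta_H$ for a bound on all $\|\mathbf H_t\|$. Constants in $\mathcal O(\cdot)$ may depend on $D$, $L$, $K_F$ and the parameters of the method, but not on $\epsilon_g$ or $\epsilon_H$.

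## 3 Main Results

Theorems 2, 3 and 5 and Conditions 1–6 are numbered as in [1]. From the sub-problem conditions we keep only the parts that we use, which can only strengthen the theorems. The proofs are in Appendix A.

> **Algorithm 1 (Inexact TR) and Algorithm 2 (Inexact ARC).**
> Choose $\mathbf x_0$, $\eta\in(0,1)$, $\gamma>1$, and $\Delta_0>0$ (TR) or $\sigma_0>0$ (ARC). For $t=0,1,\dots$:
>
> 1. Obtain $\mathbf g_t$ and $\mathbf H_t$. Stop if $\|\mathbf g_t\|\le\epsilon_g$ and $\lambda_{\min}(\mathbf H_t)\ge-\epsilon_H$.
> 2. If $\|\mathbf g_t\|>\epsilon_g$, put $\hat{\mathbf g}_t=\mathbf g_t$ (a *gradient iteration*). Otherwise put $\hat{\mathbf g}_t=\mathbf 0$ (a *curvature iteration*).
> 3. Compute an approximate minimizer $\mathbf s_t$ of
> $$m_t(\mathbf s)=\langle\hat{\mathbf g}_t,\mathbf s\rangle+\tfrac12\langle\mathbf s,\mathbf H_t\mathbf s\rangle+\tfrac{\sigma_t}3\|\mathbf s\|^3.\tag{2}$$
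> For TR, $\sigma_t=0$ and the constraint $\|\mathbf s\|\le\Delta_t$ is imposed.
> 4. The iteration is *successful* if $F(\mathbf x_t)-F(\mathbf x_t+\mathbf s_t)\ge-\eta\,m_t(\mathbf s_t)$. In that case $\mathbf x_{t+1}=\mathbf x_t+\mathbf s_t$, and $\Delta_{t+1}=\gamma\Delta_t$ or $\sigma_{t+1}\in[\sigma_t/\gamma,\sigma_t]$.
> 5. Otherwise $\mathbf x_{t+1}=\mathbf x_t$, and $\Delta_{t+1}=\Delta_t/\gamma$ or $\sigma_{t+1}=\gamma\sigma_t$.

Step 4 covers both the update $\sigma_t/\gamma$ of [1] and the usual safeguarded update $\max\{\sigma_t/\gamma,\sigma_{\min}\}$ with $\sigma_{\min}\le\sigma_0$. The model (2) is the one in the algorithm listings and proofs of [1]; its displays (5b) and (8b) carry an extra factor 2 at curvature iterations. We omit $\eta=1$, for which the conditions below contradict $\delta_g>0$. By Assumption 2, the output is $(\epsilon_g+\delta_g,\epsilon_H+\delta_H)$-optimal.

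**Sign convention.** At a curvature iteration $m_t$ is even. Following [1, Lemmas 11 and 20], both $\pm\mathbf s_t$ are then trial steps, and $\mathbf s_t$ denotes the one giving the smaller value of $F$. Any rule that ensures $\langle\nabla F(\mathbf x_t),\mathbf s_t\rangle\le0$ would serve equally well.

**Definition 2 (Cauchy and Eigen Points).** At a gradient iteration, $\mathbf s_t^C$ minimizes $m_t$ over the feasible non-negative multiples of $-\mathbf g_t$. At a curvature iteration, $\mathbf s_t^E$ minimizes $m_t$ over the feasible multiples of a unit vector $\mathbf u_t$ with $\langle\mathbf u_t,\mathbf H_t\mathbf u_t\rangle\le\nu\lambda_{\min}(\mathbf H_t)$. Here $\nu\in(0,1)$ is fixed.

**Remark 1 (Overview of the Analysis).** Each theorem reduces to two claims. *Acceptance* says that a cautious enough iteration succeeds. *Progress* says that, of two consecutive successful iterations, at least one decreases $F$ substantially. Both follow from Taylor's formula and the value of the model at a suitable length along $-\mathbf g_t$ or $\mathbf u_t$.

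### 3.1 Inexact Trust Region: Algorithm 1

**Condition 1 (Accuracy).** $\delta_g\le\frac{1-\eta}4\epsilon_g$ and $\delta_H\le\frac{1-\eta}2\nu\epsilon_H$.

**Condition 2 (Sub-problem).** $m_t(\mathbf s_t)\le m_t(\mathbf s_t^C)$ at gradient iterations, and $m_t(\mathbf s_t)\le m_t(\mathbf s_t^E)$ at curvature iterations.

**Theorem 2 (Optimal Complexity of Algorithm 1).** *Under Assumptions 1–2 and Conditions 1–2, Algorithm 1 stops within $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations.*

### 3.2 Inexact ARC: Algorithm 2

#### 3.2.1 Sub-optimal Complexity

**Condition 3 (Accuracy).** $\delta_g\le\frac{1-\eta}{12}\epsilon_g$ and $\delta_H\le\frac{1-\eta}6\min\{\sqrt{2L\epsilon_g},\nu\epsilon_H\}$.

**Condition 4 (Sub-problem).** Condition 2 holds for the cubic model, with $\mathbf s_t=\mathbf s_t^C$ at gradient iterations.

**Theorem 3 (Complexity of Algorithm 2).** *Under Assumptions 1–2 and Conditions 3–4, Algorithm 2 stops within $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations.*

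#### 3.2.2 Optimal Complexity

**Condition 5 (Accuracy).** With $q=\sqrt{K^2+8L\epsilon_g}-K$,

$$\delta_g\le\frac{1-\eta}{192L}q^2,\qquad\delta_H\le\frac{1-\eta}6\min\Big\{\frac q4,\nu\epsilon_H\Big\},\qquad\delta_g\le\delta_H\le\frac{\epsilon_g}5.$$

**Condition 6 (Sub-problem).** Condition 2 holds for the cubic model, and at gradient iterations

$$\langle\mathbf g_t,\mathbf s_t\rangle+\langle\mathbf s_t,\mathbf H_t\mathbf s_t\rangle+\sigma_t\|\mathbf s_t\|^3=0,\qquad\langle\mathbf g_t,\mathbf s_t\rangle\le0,\tag{3a}$$

$$\|\nabla m_t(\mathbf s_t)\|\le\tfrac15\|\mathbf s_t\|\,\|\mathbf g_t\|.\tag{3b}$$

In [1], the requirement at curvature iterations is carried over from Condition 4, through its Lemma 20.

Our proof works with a relaxation of Condition 5. It is Condition 3 with $\epsilon_g$ replaced by a number $\omega$ that may be of order $\epsilon_g^{4/3}$.

**Condition 7 (Relaxed Accuracy).** For some $\omega>0$,

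$$\omega\le\epsilon_g,\qquad K^2\omega^3\le2L\epsilon_g^4,\tag{4a}$$

$$\delta_g\le\frac{1-\eta}{12}\omega,\qquad\delta_H\le\frac{1-\eta}6\min\{\sqrt{2L\omega},\nu\epsilon_H\}.\tag{4b}$$

**Remark 4 (Condition 5 implies Condition 7).** Take $\omega=q^2/(8L)$, so that (4b) is immediate. The identity $q^2+2Kq=8L\epsilon_g$ gives $q^2\le8L\epsilon_g$ and $Kq\le4L\epsilon_g$. Hence $\omega\le\epsilon_g$ and $K^2\omega\le2L\epsilon_g^2$, and (4a) follows.

**Theorem 5 (Optimal Complexity of Algorithm 2).** *Let Assumptions 1–2 and Condition 6 hold, together with Condition 5 or merely Condition 7. Let $\sigma_{\min}>0$ be a lower bound on the $\sigma_t$, and put*

$$\bar\sigma=\max\{\sigma_0,2\gamma L\},\qquad M=1+K+3\bar\sigma.$$

*Then Algorithm 2 stops after $T$ iterations, where*

$$T\le\frac{24D}\eta\max\left\{\frac{M^{3/2}}{\sigma_{\min}\,\epsilon_g^{3/2}},\ \frac{\bar\sigma^2}{\nu^3\epsilon_H^3}\right\}+2+\log_\gamma\frac{\bar\sigma}{\sigma_0}\ \in\ \mathcal O\big(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}\big).\tag{5}$$

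**Remark 6 (The Role of $\sigma_{\min}$).** The constant in [1] contains the same factor $1/\sigma_{\min}$; see $c_g$ in the proof of its Lemma 28. With the safeguarded update, $\sigma_{\min}$ is a parameter chosen by the user. Without the safeguard, Example 2 shows that no bound of the order (5) holds uniformly in $\sigma_{\min}$.

## 4 Conclusions

The three complexity theorems of [1] follow from elementary estimates, one acceptance criterion and one counting argument. Leaving the reference length free removes the computation of the Cauchy point and weakens the accuracy needed for the optimal rate. Gradient errors of order $\epsilon_g^{4/3}$ are sufficient, while by Example 3 those permitted by Condition 3 are not. We have not determined the exact threshold between the two.

## A Proofs of the Main Theorems

### A.1 Common Estimates

We drop the index $t$ when discussing a single iteration, and write

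$$r=\|\mathbf s\|,\qquad P=-m(\mathbf s),\qquad E=F(\mathbf x+\mathbf s)-F(\mathbf x)-m(\mathbf s)$$

for the step length, the predicted decrease and the model error. The iteration is successful exactly when $E\le(1-\eta)P$. Let $\delta=\delta_g$ at gradient iterations and $\delta=0$ at curvature iterations.

**Lemma 7 (Error and Decrease).** *Under Assumptions 1–2,*

$$\|\nabla F(\mathbf x+\mathbf s)-\mathbf g-\mathbf H\mathbf s\|\le\delta_g+\delta_Hr+\tfrac L2r^2,\tag{6}$$

$$E\le\delta r+\tfrac12\delta_Hr^2+\big(\tfrac L6-\tfrac\sigma3\big)r^3.\tag{7}$$

*Under Condition 2, for every $\ell\ge0$ (with $\ell\le\Delta$ for TR),*

$$P\ge\|\mathbf g\|\ell-\tfrac K2\ell^2-\tfrac\sigma3\ell^3\quad\text{at a gradient iteration},\tag{8}$$

$$P\ge\tfrac12\nu\epsilon_H\ell^2-\tfrac\sigma3\ell^3\quad\text{at a curvature iteration}.\tag{9}$$

*Proof.* By Assumption 1, $\|\nabla F(\mathbf x+\tau\mathbf s)-\nabla F(\mathbf x)-\tau\nabla^2F(\mathbf x)\mathbf s\|\le L\tau^2r^2/2$ for $\tau\in[0,1]$. Taking $\tau=1$ gives (6). Taking the inner product with $\mathbf s$ and integrating over $\tau$ gives (7) with $\langle\nabla F(\mathbf x)-\hat{\mathbf g},\mathbf s\rangle$ in place of $\delta r$. At a gradient iteration this term is at most $\delta_gr$. At a curvature iteration it is non-positive for one of $\pm\mathbf s$, and the chosen sign has the smaller $E$. For (8) and (9), evaluate $m$ at $-\ell\mathbf g/\|\mathbf g\|$ and at $\ell\mathbf u$. ∎

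**Lemma 8 (Counting).** *Let $p_t=1/\Delta_t$ for TR and $p_t=\sigma_t$ for ARC, and let Condition 2 hold.*

*(i) If every iteration with $p_t\ge p_*$ succeeds, then $p_t\le\bar p:=\max\{p_0,\gamma p_*\}$ for all $t$.*

*(ii) If, in addition, at least one of any two consecutive successful iterations has $P\ge\kappa>0$, then*

$$T\le\frac{4D}{\eta\kappa}+2+\log_\gamma\frac{\bar p}{p_0}.$$

*Proof.* The parameter grows only when it is below $p_*$, and then by the factor $\gamma$. This proves (i). Suppose the first $n$ iterations consist of $S$ successes and $U$ failures. Then $p_0\gamma^{U-S}\le p_n\le\bar p$, so $n\le2S+\log_\gamma(\bar p/p_0)$. Since $P\ge0$, the objective never increases, and so $\eta\kappa\lfloor S/2\rfloor\le D$. This proves (ii). ∎

### A.2 Proof for Inexact TR

*Proof of Theorem 2.* Put $\Delta_*=(1-\eta)\nu\min\{\epsilon_g,\epsilon_H\}/(2+K+L)$. For $\ell\le\min\{\Delta,\Delta_*\}$, inequalities (8) and (9) give, respectively,

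$$P\ge\tfrac12\epsilon_g\ell\qquad\text{and}\qquad P\ge\tfrac12\nu\epsilon_H\ell^2.\tag{10}$$

*Acceptance.* Let $\Delta\le\Delta_*$. By (7) and Condition 1, $E\le\delta\Delta+\frac{1-\eta}2\nu\epsilon_H\Delta^2$. At a curvature iteration the first term vanishes. At a gradient iteration each term is at most $\frac{1-\eta}4\epsilon_g\Delta$. In both cases (10) with $\ell=\Delta$ gives $E\le(1-\eta)P$.

*Progress.* By Lemma 8(i), $\Delta_t\ge\ell:=\min\{\Delta_0,\Delta_*/\gamma\}$. As $\ell\le\epsilon_g$, (10) gives $P\ge\nu\epsilon_H\ell^2/2$ at every iteration. Lemma 8(ii) completes the proof. ∎

### A.3 Proofs for Inexact ARC

**Lemma 9 (Acceptance).** *Under Assumptions 1–2, an ARC iteration with $\sigma\ge2L$ succeeds if some $b>0$ satisfies*

$$\delta\le\frac{1-\eta}{12}\sigma b^2,\qquad\delta_H\le\frac{1-\eta}6\sigma b,\qquad P\ge\frac{\sigma b^3}6.$$

*Proof.* In (7) we have $\frac L6-\frac\sigma3\le-\frac\sigma4\le-(1-\eta)\frac\sigma4$. Since $b^2r+br^2\le2\max\{b,r\}^3\le2b^3+3r^3$,

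$$E\le(1-\eta)\frac\sigma{12}\big(b^2r+br^2-3r^3\big)\le(1-\eta)\frac{\sigma b^3}6\le(1-\eta)P.\qquad∎$$

**Curvature iterations.** These are the same in both theorems. Taking $\ell=b=\nu\epsilon_H/\sigma$ in (9) gives

$$P\ge\frac{\sigma b^3}6=\frac{(\nu\epsilon_H)^3}{6\sigma^2}.\tag{11}$$

Here $\delta=0$ and $\delta_H\le\frac{1-\eta}6\sigma b$. By Lemma 9, every curvature iteration with $\sigma\ge2L$ succeeds.

**Gradient iterations.** Whenever (3a) holds, substituting it into (2) gives

$$P=\tfrac12|\langle\mathbf g,\mathbf s\rangle|+\tfrac16\sigma r^3.\tag{12}$$

*Proof of Theorem 3.* *Acceptance.* The Cauchy point is stationary along its ray, so it satisfies (3a), and (12) gives $P\ge\epsilon_gr/2$. If $\sigma\ge2L$, then (7) and Condition 3 give

$$E\le r\Big(\delta_g+\frac{\delta_Hr}2-\frac{\sigma r^2}4\Big)\le r\Big(\delta_g+\frac{\delta_H^2}{4\sigma}\Big)\le(1-\eta)\Big(\frac1{12}+\frac1{144}\Big)\epsilon_gr\le(1-\eta)P.$$

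*Progress.* Let $\bar\sigma$ and $M$ be as in Theorem 5. By Lemma 8(i), $\sigma_t\le\bar\sigma$. At gradient iterations, (8) with $\ell=\epsilon_g/M<1$ gives $P\ge\epsilon_g^2/(2M)$. Together with (11) and Lemma 8(ii), this proves the theorem. ∎

### A.4 Proof of Optimal Complexity of ARC

*Proof of Theorem 5.* By Remark 4, we may assume Condition 7.

*Acceptance.* Curvature iterations were treated above. At a gradient iteration with $\sigma\ge2L$, take

$$b=\sqrt{\omega/\sigma},\qquad\ell=\omega b/\epsilon_g.$$

The first two hypotheses of Lemma 9 follow from (4b). By (4a), $\ell\le b$ and $K\ell\le\epsilon_g$. Since $\epsilon_g\ell=\sigma b^3$, inequality (8) gives

$$P\ge\tfrac12\epsilon_g\ell-\tfrac13\sigma b^3=\tfrac16\sigma b^3.$$

So the iteration succeeds, and Lemma 8(i) yields $\sigma_t\le\bar\sigma$ for all $t$.

*Progress.* Put

$$R=\sqrt{\epsilon_g/M}<1,\qquad\kappa=\tfrac16\min\big\{\sigma_{\min}R^3,\ (\nu\epsilon_H)^3/\bar\sigma^2\big\}.$$

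By (11), every curvature iteration has $P\ge\kappa$. Consider a successful gradient iteration with $P<\kappa$, so that $P<\sigma R^3/6$. Then (12) gives $r<R$, and (8) with $\ell=R$ gives $\|\mathbf g\|R\le(K+\sigma)R^2/2$. Hence, by (3b),

$$\|\mathbf g+\mathbf H\mathbf s\|=\|\nabla m(\mathbf s)-\sigma r\mathbf s\|\le\Big(\frac{K+\sigma}{10}+\sigma\Big)R^2.$$

Now use (6), Condition 7 and $2L\le\bar\sigma\le M$. Every gradient estimate $\mathbf g'$ at the new point $\mathbf x+\mathbf s$ satisfies

$$\|\mathbf g'\|\le2\delta_g+\delta_HR+\Big(\frac L2+\frac{K+\bar\sigma}{10}+\bar\sigma\Big)R^2\le\frac{\epsilon_g}6+\frac{\epsilon_g}6+\frac M2R^2<\epsilon_g.$$

The next successful iteration, if there is one, starts from this point. It is therefore a curvature iteration and has $P\ge\kappa$. Lemma 8(ii) now gives (5). ∎

## B Examples Concerning the Hypotheses

All three examples use the update $\sigma_{t+1}=\sigma_t/\gamma$ of [1] after a success. In Examples 2 and 3, the parameters $\sigma_0,\gamma,\eta,\nu$ are fixed and $\epsilon=\epsilon_g$ is small. The steps there are global minimizers of the model, so they satisfy the sub-problem requirements of Theorem 5 in the full form given in [1].

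**Example 1 (The sign convention is needed).** Let $F(x)=\cos x+\frac{\epsilon_g}2\sin x$ and $x_0=0$, with exact derivatives. This is a curvature iteration, and the Eigen points are $\pm\Delta_0$ for TR and $\pm1/\sigma_0$ for ARC. Since $F'(0)>0$, we have $F>F(0)$ on some interval $(0,a)$. If the first step is shorter than $a$ and the positive sign is always taken, every iteration fails and neither algorithm stops.

**Example 2 (The dependence on $\sigma_{\min}$ is needed).** We adapt the idea of the slow example for Newton's method in [14]. In $\mathbb R^2$, let $\mathbf H=\operatorname{diag}(1,0)$ and $\mathbf s=(2\epsilon,\sqrt{1-4\epsilon^2})$. For $0\le t\le N=\lfloor\epsilon^{-2}\rfloor$, put

$$\mathbf x_t=t\mathbf s,\qquad\sigma_t=\sigma_0\gamma^{-t},\qquad\mathbf g_t=-(\mathbf H+\sigma_t\mathbf I)\mathbf s.$$

Then $\|\mathbf g_t\|\ge2\epsilon$, and the unit vector $\mathbf s$ minimizes the convex model (2), with $P_t=2\epsilon^2+\frac23\sigma_t$. The numbers $f_t=-\sum_{j<t}P_j$ and the vectors $\mathbf g_t$ are bounded independently of $\epsilon$.

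Fix a smooth $\psi$ that equals 1 near the origin and is supported in the open ball of radius $1/2$. Define

$$F(\mathbf x)=\sum_{t=0}^N\psi(\mathbf x-\mathbf x_t)\Big(f_t+\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle+\tfrac12\langle\mathbf x-\mathbf x_t,\mathbf H(\mathbf x-\mathbf x_t)\rangle\Big).$$

The supports are disjoint, so $F$ and its first three derivatives are bounded independently of $\epsilon$. With exact derivatives, each step achieves exactly its predicted decrease, and ARC visits $\mathbf x_0,\dots,\mathbf x_N$. Thus $T\ge\lfloor\epsilon^{-2}\rfloor$. For $\epsilon_H=\sqrt\epsilon$, a bound of the order (5) uniform in $\sigma_{\min}$ would give $\mathcal O(\epsilon^{-3/2})$.

**Example 3 (Condition 3 does not give the optimal rate).** It is conjectured in [1, Section 3.2.2] that Condition 3 can replace Condition 5. This fails when the gradient estimate may change after a rejected step, as Algorithm 2 permits. Put

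$$\delta_g=\frac{1-\eta}{12}\epsilon,\qquad\lambda=2\epsilon_H=\frac{\sqrt{\sigma_0\delta_g}}2,\qquad\Sigma=\frac{2\eta^2\delta_g^3}{9\epsilon^4},$$

with $\epsilon$ so small that $\Sigma\ge\gamma\sigma_0$. On $\mathbb R\times\mathbb R^2\times\mathbb R$, let $F(v,\mathbf y,z)$ be $\frac12v^2-\frac\lambda2\|\mathbf y\|^2$ multiplied by a fixed smooth, compactly supported function equal to 1 on the unit ball. Start at $(\epsilon,\mathbf 0,0)$ and use exact Hessians.

The iterates will have the form $(\epsilon,\mathbf y_t,0)$, with $\sigma_t\ge\sigma_0$. As long as $\lambda\|\mathbf y_t\|\le\delta_g/2$, the following estimates have error at most $\delta_g$, and all trial points have norm $\mathcal O(\sqrt\epsilon)$.

- *If $\sigma<\Sigma$, supply $\mathbf g=(\epsilon,\mathbf 0,\delta_g/2)$.* This is a gradient iteration. The model minimizer satisfies $\sigma rs_z=-\delta_g/2$ and $(\sigma r-\lambda)\mathbf s_y=\mathbf 0$. The first equation gives $(\sigma r)^2\ge\sigma\delta_g/2>\lambda^2$, so $\mathbf s_y=\mathbf 0$ and $F$ falls by at most $\epsilon^2/2$. Minimizing the model along the $z$-axis shows that $P\ge\frac23(\delta_g/2)^{3/2}\sigma^{-1/2}>\epsilon^2/(2\eta)$. The step is rejected.
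- *If $\sigma\ge\Sigma$, supply $\mathbf g=(\epsilon-\delta_g/2,\mathbf 0,0)$.* This is a curvature iteration. Take $\mathbf s=(0,\lambda\mathbf u/\sigma,0)$ with a unit vector $\mathbf u\perp\mathbf y_t$. For either sign, $F$ falls by $\lambda^3/(2\sigma^2)=3P$. The step is accepted.

By orthogonality, $\|\mathbf y_t\|^2\le t\lambda^2/\Sigma^2$. The run therefore continues for all $t\le4\Sigma^2/\sigma_0^2$, which is of order $\epsilon^{-2}$. The conjectured bound is $\mathcal O(\epsilon^{-3/2})$, since $\sigma_{\min}=\sigma_0$ and $\epsilon_H$ is of order $\sqrt\epsilon$.
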